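\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bind}{b_{\mathrm{ind}}}
\newcommand{\bcoop}{b_{\mathrm{coop}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Nash Stability of Power Splitting in the $K$-User Gaussian Multiple Access Channel with an Energy Harvester}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belhadj Amor, Perlaza and Poor listed information-energy rate tuples that are attained at an $\eta$-Nash equilibrium of the $K$-user Gaussian multiple access channel with an energy harvester, under single-user decoding or successive interference cancellation. This paper proves their theorem by one short argument for both receivers. Channel gains are nonzero, and treating interference as noise has its usual random-coding meaning. Every listed tuple is attained at an exact equilibrium, against arbitrary deviations. The proof uses only a second-moment identity and the point-to-point Gaussian coding theorem.

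The same identity shows that the list is complete for exact equilibria in two settings. In the first, inputs are arbitrary and utilities are computed from signal-to-interference-plus-noise ratios and the mean energy. In the second, the equilibrium uses Gaussian codebooks with i.i.d.\ energy signals, and each user answers only for its own decoding error. In the unrestricted game the list is not complete, as two counterexamples show. Finally, under the original joint error criterion, time-sharing receivers are shown to attain the convex hull of the list.
\end{abstract}

\section{Introduction}
A radio signal can carry a message to one device and power to another. When several transmitters share the channel, these two uses compete. Signals add coherently at an energy harvester (EH) only if they are correlated. Transmitters with independent messages can correlate only the parts of their signals that carry no information. A high energy demand therefore forces some transmitters to give up information rate.

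Without a central controller, each transmitter would prefer that the others make this sacrifice. The operating points of interest are then those at which no transmitter can gain more than $\eta$ bits per channel use by acting alone. These are the $\eta$-Nash equilibria ($\eta$-NE).

\subsection{Previous Works}
Belhadj Amor, Perlaza and Poor~\cite{BPP} studied this game on the $K$-user Gaussian multiple access channel (MAC); the two-user case is reviewed in~\cite{BP}. Their main result \cite[Theorem~2]{BPP} states that, under single-user decoding (SUD), the $\eta$-NE region contains an explicit list of tuples obtained by power splitting. Their Theorem~3 is the analogue for successive interference cancellation (SIC), and their Theorem~4 takes a convex hull to cover time-sharing. Only the SUD proof is written out. It obtains stability from the information-energy capacity region and from its analogue for SUD. It also argues, through two lemmas on the form of equilibrium inputs and an analysis of three cases, that the list is complete \cite[Proposition~1]{BPP}. No other proof of the $K$-user theorem is known to the present author.

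Several ingredients below are borrowed. The power-splitting profile is that of~\cite{BPP}, with a constant energy signal. Markov's inequality and the Cauchy--Schwarz inequality are used to bound the energy rate by Belhadj Amor \textit{et al.}~\cite{BPKP}. Conditioning on what the encoders share is standard for cooperative Gaussian MACs; see, e.g.,~\cite{BLW}. Berry and Tse~\cite{BT} formulated games whose actions are arbitrary randomized codes, and used Fano's inequality to bound deviations. Equilibria of the Gaussian MAC without an EH were studied by Gajic and Rimoldi~\cite{GR} and, with fading, by Lai and El~Gamal~\cite{LE}. The sum-rate optimal time-division equilibria of~\cite{LE} are the idea behind the first counterexample below.

\subsection{Contributions}
The proof attaches one number to each action, however complicated: the power $v_i$ that remains in the input after its conditional mean given the common randomness is removed. The information rate is bounded by an increasing function of $v_i$, and the energy rate by a decreasing one. When the energy constraint is tight, a deviator cannot raise $v_i$, so it cannot raise its rate. This proves \cite[Theorems~2 and~3]{BPP} together. No multiuser capacity region is needed, and nothing has to be shown about the form of an optimal code.

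The completeness of the list needs more care. In the unrestricted game it is false for every energy demand below the maximum (Proposition~\ref{prop:counter}). The argument for it in~\cite{BPP} judges a deviation by the deviator's signal-to-interference-plus-noise ratio (SINR), without asking whether the other users are still decoded. Theorem~\ref{thm:main}(b) and~(c) prove completeness in two precise forms of that convention. Both follow from the equality case of the Cauchy--Schwarz inequality. A separate argument, which the main theorem does not need, treats time-sharing.

\subsection{Structure of the Paper}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:proof1} contains the whole proof of the main theorem. Section~\ref{sec:proof2} deals with time-sharing, and Section~\ref{sec:conc} ends with an open question.

\section{$K$-User Gaussian MAC with Minimum Energy Rate $b$}\label{sec:model}
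The model is that of~\cite{BPP}, with two informal points made precise. First, an ``arbitrarily small'' probability is one that tends to zero with the blocklength, as in \cite[Definition~1]{BPP}, and rates are limits. Second, \cite{BPP} uses i.i.d.\ Gaussian inputs and does not define SUD formally. Here, as in~\cite{BT}, codebooks may be random, and a decoder treats a user as noise by not using the realization of that user's codebook.

\subsection{Channel Model}
Let $\K=\{1,\dots,K\}$ with $K\geqslant2$. After the noise variances and the power budgets are normalized to one, the receiver and the EH observe the vectors
\begin{equation}
Y_1=\sum_{j\in\K}\sqrt{a_j}\,X_j+Z,\qquad Y_2=\sum_{j\in\K}\sqrt{c_j}\,X_j+Q
\end{equation}
in $\mathbb{R}^n$. The gains $a_j$ and $c_j$, written $\mathrm{SNR}_{1j}$ and $\mathrm{SNR}_{2j}$ in~\cite{BPP}, are assumed positive (see Remark~\ref{rem:zero}). Each of $Z$ and $Q$ is a standard Gaussian vector, and the pair is independent of all messages and all randomness in the codes. For random vectors, let
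\begin{equation}
\langle X,X'\rangle=\frac1n\sum_{t=1}^n\E[X_tX'_t],\qquad \|X\|^2=\langle X,X\rangle.
\end{equation}
The power constraint is $\|X_i\|\leqslant1$. Logarithms are to base two, and $C(x)=\frac12\log(1+x)$.

\subsection{Information Transmission}
All terminals know the common randomness $\Omega=(W_1,W_2,\dots)$, whose entries are i.i.d.\ and uniform on $[0,1]$. User $i$ has a message $M_i$, uniform on a finite set $\mathcal M_i$. It also has a seed $\Omega_i$, shared with the receiver, from which it may draw its codebook. The messages, the seeds and $\Omega$ are mutually independent.

An \emph{action} of user $i$ is a sequence, indexed by $n$, of message sets and encoders $X_i=f_i(M_i,\Omega,\Omega_i)$ that obey the power constraint and have a finite rate $R_i=\lim_n\frac1n\log|\mathcal M_i|$. The encoders are otherwise arbitrary. The \emph{mean} and the \emph{residual power} of an input are
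\begin{equation}
\mu_i=\E[X_i\mid\Omega],\qquad v_i=\|X_i-\mu_i\|^2\in[0,1].
\end{equation}
In general they depend on $n$. An action is called \emph{Gaussian} if
\begin{equation}
X_i=\mu_i+\sqrt{v_i}\,U_i(M_i),\qquad \mu_{i,t}=\phi_i(W_t),
\end{equation}
where $v_i$ and the function $\phi_i$ do not depend on $n$, and $U_i$ is a codebook with i.i.d.\ standard Gaussian entries drawn from $\Omega_i$.

A decoding rule $D$ specifies the set $\mathcal I_i$ of users treated as noise when $M_i$ is decoded. Under SUD, $\mathcal I_i=\K\setminus\{i\}$. Under $\mathrm{SIC}(\pi)$, $\mathcal I_i$ consists of the users that follow $i$ in the order $\pi$, and the codewords decoded earlier are subtracted. The means of the users in $\mathcal I_i$ are known, and are subtracted too. If the earlier decisions are correct, decoder $i$ is left with
\begin{equation}\label{eq:eff}
\widetilde Y_i=\sqrt{a_i}\,X_i+\sum_{j\in\mathcal I_i}\sqrt{a_j}\,(X_j-\mu_j)+Z.
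\end{equation}
It outputs the message whose codeword, scaled by $\sqrt{a_i}$, is nearest. Let $p_i$ be its error probability on the input~\eqref{eq:eff}. Considering the first decoder that errs shows that the joint error probability lies between $\max_ip_i$ and $\sum_ip_i$. For $\beta\in[0,1]^K$, define the SINR rates
\begin{equation}
r^D_i(\beta)=C\bigg(\frac{a_i\beta_i}{1+\sum_{j\in\mathcal I_i}a_j\beta_j}\bigg),\qquad i\in\K.
\end{equation}
Each $r_i^D$ is continuous, and strictly increasing in $\beta_i$.

\subsection{Energy Transmission}
An action profile \emph{delivers} the energy rate $B$ if $\Pr\big[\frac1n\sum_tY_{2,t}^2<B-\epsilon\big]\to0$ for every $\epsilon>0$. Let $\bind=1+\sum_jc_j$ and $\bcoop=1+(\sum_j\sqrt{c_j})^2$. The demand $b\in[0,\bcoop]$ is fixed throughout. For $\beta\in[0,1]^K$, define
\begin{equation}\label{eq:F}
F(\beta)=1+\sum_jc_j\beta_j+\Big(\sum_j\sqrt{c_j(1-\beta_j)}\Big)^2
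=\bind+2\sum_{j<k}\sqrt{c_jc_k(1-\beta_j)(1-\beta_k)}.
\end{equation}
The second form shows that $F$ is continuous, concave and nonincreasing in each coordinate. It also shows that $F(\beta)>\bind$ if and only if at least two coordinates of $\beta$ are below $1$. In that case $x\mapsto F(x,\beta_{-i})$ is \emph{strictly} decreasing for every $i$, where $(x,\beta_{-i})$ denotes $\beta$ with $\beta_i$ replaced by $x$.

\subsection{Game Formulation}
The utility of user $i$ is $R_i$ if the profile delivers $b$ and decoding succeeds, and is $-1$ otherwise. Success has two possible meanings:
\begin{itemize}
\item The \emph{joint criterion} requires $p_j\to0$ for all $j$. This is the criterion in the utility function of~\cite{BPP}.
\item The \emph{individual criterion} requires only $p_i\to0$; compare \cite[Remark~1]{BPP}. Under SIC, it does not charge a user for the errors of earlier decoders.
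\end{itemize}

The \emph{SINR game} is the usual abstraction of this coding game. The blocklength is fixed, and each user picks any encoder that obeys the power constraint. A profile is deemed to deliver $B$ if $\|Y_2\|^2\geqslant B$. User $i$ receives $r_i^D(v)$, with $v=(v_1,\dots,v_K)$, if the profile delivers $b$, and receives $-1$ otherwise. Statements refer to the coding game unless the SINR game is named.

\subsection{$\eta$-Nash Equilibria}
\begin{definition}
A profile is an $\eta$-NE if no user can raise its utility by more than $\eta$ by changing only its own action. It is an NE if it is an $\eta$-NE for every $\eta>0$. A profile attains $(R,B)\in\mathbb{R}_+^K\times[b,\infty)$ if its utilities are $R_1,\dots,R_K$ and it delivers $B$. The $\eta$-NE region is the set of tuples attained at some $\eta$-NE.
\end{definition}

\section{Main Results}\label{sec:results}
\subsection{$\eta$-NE Region with SUD or SIC}
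Call a power split $\beta\in[0,1]^K$ \emph{admissible} if
\begin{equation}
\beta=\one=(1,\dots,1)\ \text{ when } b\leqslant\bind,\qquad\qquad F(\beta)=b\ \text{ when } b>\bind.
\end{equation}
The list of tuples in \cite[Theorems~2 and~3]{BPP} is
\begin{equation}
\mathcal R_D=\big\{(r^D(\beta),B):\ \beta\text{ admissible},\ b\leqslant B\leqslant F(\beta)\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $b\in[0,\bcoop]$, and let $D$ be SUD or $\mathrm{SIC}(\pi)$ for any order $\pi$.
\begin{enumerate}
\item[(a)] Under either error criterion, every tuple in $\mathcal R_D$ is attained at an NE whose actions are Gaussian. In particular, the $\eta$-NE region contains $\mathcal R_D$ for every $\eta>0$.
\item[(b)] Under the individual criterion, every tuple attained at an NE whose actions are Gaussian lies in $\mathcal R_D$.
\item[(c)] In the SINR game, with arbitrary inputs, the tuples attained at an NE are exactly those of $\mathcal R_D$.
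\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:proof1}.\end{IEEEproof}

Part~(a) gives the statements of \cite[Theorems~2 and~3]{BPP}. Deviations are unrestricted in all three parts.

\subsection{$\eta$-NE Region with Time-Sharing}
A \emph{time-sharing receiver} cuts the block into finitely many slots, with limiting relative lengths $\tau_\ell>0$, and applies a rule $D_\ell$ in slot $\ell$. In each slot, every user encodes an independent message as in Section~\ref{sec:model}. Its rate is the $\tau$-weighted sum of its slot rates. The power constraint and the energy demand refer to the whole block, so a deviator may move power between slots.

\begin{theorem}\label{thm:ts}
Let $b\in[0,\bcoop]$. Under the joint criterion, every tuple in the convex hull of $\bigcup_D\mathcal R_D$ is attained at an NE for some time-sharing receiver.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:proof2}.\end{IEEEproof}

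\subsection{Observations}
The inclusion in Theorem~\ref{thm:main}(a) cannot be turned into an equality, even for exact equilibria.

\begin{proposition}\label{prop:counter}
Let $0\leqslant b<\bcoop$, and let $D$ be SUD or $\mathrm{SIC}(\pi)$. Under the joint criterion, some NE attains a tuple outside $\mathcal R_D$.
\end{proposition}
\begin{IEEEproof}
\emph{Case $b\leqslant\bind$.} Put $a=\sum_ja_j$ and $\theta_j=a_j/a$. Give each user $j$ its own $\lfloor\theta_jn\rfloor$ channel uses. It uses an i.i.d.\ Gaussian codebook of variance $1/\theta_j$ there, and is silent elsewhere. Its nearest-codeword decoder ignores the other channel uses, so it can achieve the rate $\theta_jC(a)$. The profile delivers $\bind$ by the law of large numbers.

By Lemma~\ref{lem:shannon}(i) below, applied to all messages together, a vanishing joint error probability forces the sum rate to be at most $C(a)$. Hence no user can gain, and the profile is an NE. Under every rule, some user $i$ treats all the others as noise. For that user, strict concavity of $C$ gives
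\[
r_i^D(\one)=C(a)-C\big((1-\theta_i)a\big)<\theta_iC(a).
\]
So the tuple is not in $\mathcal R_D$.

\emph{Case $\bind<b<\bcoop$.} Proposition~\ref{prop:lottery} below, with one slot and $\beta=0$, gives an NE that attains $(0,\dots,0,b)$. Since $F(0)=\bcoop\neq b$, admissible splits are nonzero. Thus every tuple of $\mathcal R_D$ has a positive sum rate.
\end{IEEEproof}

The second example also lies outside the convex hull in Theorem~\ref{thm:ts}. Each user in it has a single message, so it is an NE under the individual criterion as well. Therefore Theorem~\ref{thm:main}(b) does not extend to all profiles.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}
The superscript $D$ is dropped in this section. The first lemma bounds the energy rate in terms of the residual powers.

\begin{lemma}\label{lem:energy}
For every profile and every $n$,
\begin{equation}\label{eq:energy}
\|Y_2\|^2=1+\sum_jc_jv_j+\Big\|\sum_j\sqrt{c_j}\,\mu_j\Big\|^2\leqslant F(v).
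\end{equation}
If the profile delivers $b$, then $\liminf_n\|Y_2\|^2\geqslant b$.
\end{lemma}
\begin{IEEEproof}
Given $\Omega$, the vectors $X_1-\mu_1,\dots,X_K-\mu_K$ and $Q$ are independent and centered. They are therefore orthogonal to each other and to all the means. This gives the identity. It also gives $\|\mu_j\|^2=\|X_j\|^2-v_j\leqslant1-v_j$, so the bound follows from the triangle inequality. The last claim is Markov's inequality, because $\|Y_2\|^2$ is the expectation of $\frac1n\sum_tY_{2,t}^2$.
\end{IEEEproof}

The second lemma is the point-to-point Gaussian coding theorem \cite[Ch.~9]{CT}.

\begin{lemma}\label{lem:shannon}
Let $Y=X+Z'$ in $\mathbb{R}^n$, where $X$ is a function of a message $M$, uniform on $\mathcal M$, and of side information $T$. Let $Z'$ be white Gaussian noise of variance $N$, and let $M$, $T$ and $Z'$ be independent.
\begin{enumerate}
\item[(i)] If $M$ is estimated from $(Y,T)$ with error probability $p$, and $\mu$ is a function of $T$, then
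$(1-p)\log|\mathcal M|\leqslant nC(\|X-\mu\|^2/N)+1$.
\item[(ii)] For codebooks with i.i.d.\ $\mathcal N(0,P)$ entries and nearest-codeword decoding, there are message sets whose rate tends to $C(P/N)$ and whose error probability, averaged over the codebook, tends to zero.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fano's inequality gives $(1-p)\log|\mathcal M|-1\leqslant I(M;Y|T)\leqslant h(Y-\mu)-h(Z')$. The Gaussian maximum-entropy bound then gives~(i). Part~(ii) is the random-coding theorem under maximum-likelihood decoding, with the gap to capacity closed slowly enough. If $P=0$, use a single message.
\end{IEEEproof}

Suppose that all users other than $i$ play Gaussian actions. Then the noise in~\eqref{eq:eff} is white Gaussian with variance $1+\sum_{j\in\mathcal I_i}a_jv_j$, and is independent of $M_i$ and $T=(\Omega,\Omega_i)$. Lemma~\ref{lem:shannon} gives the first two of the following facts. The third is the law of large numbers for the i.i.d.\ symbols $Y_{2,t}$.
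\begin{itemize}
\item[(G1)] Every action of user $i$ with $p_i\to0$ has $R_i\leqslant\limsup_nr_i(v)$.
\item[(G2)] Every Gaussian action of user $i$, with suitable message sets, has $R_i=r_i(v)$ and $p_i\to0$.
\item[(G3)] A profile of Gaussian actions delivers $B$ if and only if $B\leqslant\|Y_2\|^2$.
\end{itemize}

\subsection{Proof of (a)}
Let $\beta$ be admissible. Each user $j$ plays the Gaussian action with $v_j=\beta_j$, constant mean $\phi_j\equiv\sqrt{1-\beta_j}$, and rate $r_j(\beta)$. Then $\|Y_2\|^2=F(\beta)$. By (G2) and (G3), the profile attains $(r(\beta),B)$ for all $B\in[b,F(\beta)]$.

Let user $i$ switch to any action with nonnegative utility. Under either criterion, $p_i\to0$ and the new profile delivers $b$. Let $x=\limsup_nv_i$ for the new action. If $\beta=\one$, then $x\leqslant\beta_i$ by the power constraint. Otherwise Lemma~\ref{lem:energy} gives
\begin{equation}
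F(x,\beta_{-i})\geqslant b=F(\beta)>\bind,
\end{equation}
and strict monotonicity again gives $x\leqslant\beta_i$. By (G1), the new rate is at most $r_i(x,\beta_{-i})\leqslant r_i(\beta)$. So the profile is an NE. \hfill$\blacksquare$

\begin{remark}\label{rem:zero}
This proof also covers zero gains, provided that $\beta_i=1$ whenever $c_i=0$. That is, a user that does not reach the EH must not be asked to set power aside for it.
\end{remark}

\subsection{Proof of (b)}
Take an NE with Gaussian actions that attains $(R,B)$. By (G1)--(G3), $R=r(v)$ and $b\leqslant B\leqslant\|Y_2\|^2$. Since $r_i$ is strictly increasing in $v_i$, the same facts show that no Gaussian deviation can raise $v_i$ while keeping $\|Y_2\|^2\geqslant b$. Lemma~\ref{lem:energy} gives $B\leqslant F(v)$, so it remains to show that $v$ is admissible.

If $v=\one$, then $b\leqslant F(\one)=\bind$, and $v$ is admissible. Otherwise take any $i$ with $v_i<1$. Put $g=\sum_j\sqrt{c_j}\,\mu_j$ and $g_i=g-\sqrt{c_i}\,\mu_i$. The number $A=1+\sum_{j\neq i}c_jv_j+\|g_i\|^2$ does not depend on the action of user $i$. By~\eqref{eq:energy} and the Cauchy--Schwarz inequality,
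\begin{equation}\label{eq:cs}
\|Y_2\|^2=A+c_i\|X_i\|^2+2\sqrt{c_i}\,\langle\mu_i,g_i\rangle\leqslant G(v_i),
\qquad G(x):=A+c_i+2\sqrt{c_i(1-x)}\,\|g_i\|.
\end{equation}
User $i$ can produce the mean energy $G(x)$ with residual power $x$ by taking the mean $\sqrt{1-x}\,g_i/\|g_i\|$. (If $g_i=0$, it takes the constant mean $\sqrt{1-x}$.) Hence
\begin{equation}
G(x)<b\leqslant\|Y_2\|^2\leqslant G(v_i)\qquad\text{for all }x\in(v_i,1].
\end{equation}
Thus $G$ is not constant, so $g_i\neq0$. Letting $x\downarrow v_i$ gives $b=\|Y_2\|^2=G(v_i)$. Equality in~\eqref{eq:cs} forces $\mu_i=\sqrt{1-v_i}\,g_i/\|g_i\|$. Then $g$ is a positive multiple of $g_i$, and
\begin{equation}\label{eq:aligned}
\mu_i=\sqrt{1-v_i}\;g/\|g\|.
\end{equation}
Equation~\eqref{eq:aligned} also holds for users with $v_i=1$, whose means vanish. So~\eqref{eq:energy} holds with equality, and $F(v)=b$. Finally, $g_i\neq0$ shows that a second coordinate of $v$ is below $1$. Hence $b=F(v)>\bind$, and $v$ is admissible. \hfill$\blacksquare$

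\subsection{Proof of (c)}
Take an NE of the SINR game that attains $(R,B)$. By definition, $R=r(v)$, $b\leqslant B\leqslant\|Y_2\|^2$, and no user can raise $v_i$ while keeping $\|Y_2\|^2\geqslant b$. The proof of~(b) used nothing else, so $(R,B)\in\mathcal R_D$. Conversely, take the inputs of part~(a). As shown there, a deviation that keeps $\|Y_2\|^2\geqslant b$ has $v_i\leqslant\beta_i$, so it does not raise $r_i$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:ts}}\label{sec:proof2}
It is not enough to play an equilibrium in each slot, because a deviator can move power between slots. The first step is to pass to a single power split for all slots. The second is to make that split stable.

\subsection{Reduction to One Power Split}
Let $(R,B)$ lie in the convex hull, so that $b\leqslant B\leqslant\max\{b,\bind\}$. This subsection shows that $R=\sum_\ell\tau_\ell r^{D_\ell}(\beta)$ for some time-sharing receiver and a single $\beta$ satisfying
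\begin{equation}\label{eq:feasible}
\beta=\one\ \text{ when } b\leqslant\bind,\qquad\qquad F(\beta)\geqslant b\ \text{ when } b>\bind.
\end{equation}
For $b\leqslant\bind$ this is immediate, so let $b>\bind$. Define
\begin{equation}
\mathcal P(\beta)=\Big\{R\in\mathbb{R}_+^K:\ \sum_{j\in\mathcal U}R_j\leqslant C\Big(\sum_{j\in\mathcal U}a_j\beta_j\Big)\text{ for all }\mathcal U\subseteq\K\Big\}.
\end{equation}
Two classical facts about this polymatroid are used~\cite{Edmonds,TH}. The right-hand side is submodular in $\mathcal U$, so at any point of $\mathcal P(\beta)$ a union of sets with tight constraints has a tight constraint. The face on which the constraint for $\K$ is tight is the convex hull of the points $r^{\mathrm{SIC}(\pi)}(\beta)$.

Each $r^D(\beta)$ lies in $\mathcal P(\beta)$, since SUD rates are at most SIC rates. Because $C$ and $F$ are concave, averaging the power splits gives a $\beta$ with $R\in\mathcal P(\beta)$ and $F(\beta)\geqslant b$. In the compact set of such $\beta$, choose one that minimizes $\sum_j\beta_j$. Lowering $\beta_j$ never lowers $F$, so every $j$ must belong to a set whose constraint is tight. (If $\beta_j=0$, the set $\{j\}$ serves.) The constraint for $\K$ is therefore tight, and $R$ is a convex combination of the points $r^{\mathrm{SIC}(\pi)}(\beta)$.

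\subsection{Stability of the Power Split}
The following proposition completes the proof. When $F(\beta)>b$, it removes the slack in the energy constraint by sharing out the energy signal at random.

\begin{proposition}\label{prop:lottery}
Let $\beta$ satisfy~\eqref{eq:feasible}. Under the joint criterion, every time-sharing receiver has an NE with utilities $\sum_\ell\tau_\ell r^{D_\ell}(\beta)$ that delivers $\max\{b,\bind\}$.
\end{proposition}
\begin{IEEEproof}
\emph{The profile.} If $b\leqslant\bind$, let $\xi=0\in\mathbb{R}^K$. Otherwise put
\[
q_j=c_j(1-\beta_j),\qquad q=\sum_jq_j,\qquad \sigma=\sum_j\sqrt{q_j},\qquad \alpha=\Big(b-1-\sum_jc_j\beta_j\Big)^{1/2}.
\]
The inequalities $\bind<b\leqslant F(\beta)$ say that $q<\alpha^2\leqslant\sigma^2$; in particular, $q>0$. Consider two ways to divide $\alpha$ among the users. The first gives $\alpha\sqrt{q_j}/\sigma$ to each user $j$. The second gives all of $\alpha$ to one user, chosen to be $j$ with probability $q_j/q$. The second moment of the share of user $j$ is $q_j\alpha^2/\sigma^2$ in the first and $q_j\alpha^2/q$ in the second. Since $\alpha^2/\sigma^2\leqslant1<\alpha^2/q$, some mixture of the two is a random vector $\xi$, with finitely many values, such that
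\begin{equation}
\xi_j\geqslant0,\qquad\sum_j\xi_j=\alpha,\qquad\E[\xi_j^2]=q_j.
\end{equation}

Draw $\xi$ from $\Omega$, once for the whole block. In slot $\ell$, user $j$ uses a fresh i.i.d.\ Gaussian codebook of variance $\beta_j$ and rate $r_j^{D_\ell}(\beta)$, and adds $\xi_j/\sqrt{c_j}$ to every symbol. Its power is exactly $1$. Decoding succeeds by Lemma~\ref{lem:shannon}(ii). Given $\xi$, the symbols $Y_{2,t}$ are i.i.d.\ with second moment $\max\{b,\bind\}$, so this energy rate is delivered.

\emph{A higher rate needs more residual power.} Suppose that user $i$ has a profitable deviation. Condition on any value of $\xi$ of positive probability. The error and outage probabilities still vanish, and the conditional power of the deviator is bounded. Pass to a subsequence along which, for every such value, its conditional residual power in slot $\ell$ tends to a limit $w_\ell$ and the conditional norm of $\sqrt{c_i}\,\mu_i$ tends to a limit $y$. These limits are functions of $\xi$. Put $w=\sum_\ell\tau_\ell w_\ell$ and $S=\sum_{j\neq i}a_j\beta_j$.

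In an SUD slot, Lemma~\ref{lem:shannon}(i) bounds the deviator's rate by $C(S+a_iw_\ell)-C(S)$. In an SIC slot, apply it to all the messages of the slot, with $T=(\Omega,\Omega_1,\dots,\Omega_K)$ and $\mu=\sum_j\sqrt{a_j}\,\mu_j$. It bounds the sum rate by $C(S+a_iw_\ell)$. The original profile meets both bounds with $w_\ell=\beta_i$, and the rates of the other users have not changed. By concavity, the gain is at most
\begin{equation}
\sum_\ell\tau_\ell C(S+a_iw_\ell)-C(S+a_i\beta_i)\leqslant C(S+a_iw)-C(S+a_i\beta_i).
\end{equation}
Hence $w>\beta_i$ for every value of $\xi$. If $b\leqslant\bind$, this already violates the power constraint.

\emph{More residual power exceeds the budget.} Let $b>\bind$, and put $\Delta=c_i(w-\beta_i)+y^2-\xi_i^2$. This is $c_i$ times the extra power that the deviator spends given $\xi$, so $\E[\Delta]\leqslant0$. The identity in~\eqref{eq:energy} and Markov's inequality hold conditionally on $\xi$. With the triangle inequality, they give
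\begin{equation}
c_iw+(\alpha-\xi_i+y)^2\geqslant c_i\beta_i+\alpha^2,\qquad\text{that is,}\qquad \Delta\geqslant2(\alpha-\xi_i)(\xi_i-y).
\end{equation}
If $y\geqslant\xi_i$, then $\Delta>0$ because $w>\beta_i$. If $y<\xi_i$, then $\Delta\geqslant0$, with strict inequality when $\xi_i<\alpha$. The event $\xi_i<\alpha$ has positive probability, since $\E[\xi_i^2]=q_i<\alpha^2$. Thus $\E[\Delta]>0$, a contradiction.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
The power-splitting tuples of~\cite{BPP} are stable because a higher rate needs more residual power, which either the power budget or the energy demand rules out. The decoding order plays no part in this argument. These tuples are all that exact equilibria attain in the SINR game, and all that exact Gaussian equilibria attain under the individual error criterion. The unrestricted coding game has further equilibria, built from time division or from a random sharing of the energy signal. Its full $\eta$-NE region under a fixed decoding rule is not determined here.

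\begin{thebibliography}{10}

\bibitem{BPP}
S.~Belhadj~Amor, S.~M. Perlaza, and H.~V. Poor, ``Decentralized simultaneous information and energy transmission in $K$-user multiple access channels,'' arXiv:1606.04432.

\bibitem{BP}
S.~Belhadj~Amor and S.~M. Perlaza, ``Fundamental limits of simultaneous energy and information transmission,'' in \emph{Proc. 23rd International Conference on Telecommunications}, 2016, arXiv:1604.03432.

\bibitem{BPKP}
S.~Belhadj~Amor, S.~M. Perlaza, I.~Krikidis, and H.~V. Poor, ``Feedback enhances simultaneous wireless information and energy transmission in multiple access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~8, pp. 5244--5265, 2017, arXiv:1512.01465.

\bibitem{BLW}
S.~I. Bross, A.~Lapidoth, and M.~A. Wigger, ``The Gaussian MAC with conferencing encoders,'' in \emph{Proc. IEEE International Symposium on Information Theory}, 2008.

\bibitem{BT}
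R.~A. Berry and D.~N.~C. Tse, ``Shannon meets Nash on the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011, arXiv:1007.1756.

\bibitem{GR}
V.~Gajic and B.~Rimoldi, ``Game theoretic considerations for the Gaussian multiple access channel,'' in \emph{Proc. IEEE International Symposium on Information Theory}, 2008, pp. 2523--2527.

\bibitem{LE}
L.~Lai and H.~El~Gamal, ``The water-filling game in fading multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, pp. 2110--2122, 2008.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Edmonds}
J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970, pp. 69--87.

\bibitem{TH}
D.~N.~C. Tse and S.~V. Hanly, ``Multiaccess fading channels, Part~I: Polymatroid structure, optimal resource allocation and throughput capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, pp. 2796--2815, 1998.

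\end{thebibliography}

\end{document}
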